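# On the computational capacity of associative memories based on neural cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many messages can be retrieved from a memory of neural cliques when the retrieval dynamics is arbitrary but its size is limited. No network of polynomial size with limited inhibition, working over a narrow range of loads, has a larger capacity than one step of a suitable threshold rule. This holds for clipped and for unclipped synapses, and covers iterated threshold, SUM-OF-MAX and short winner-take-all dynamics. For excitatory networks we find the exact exponent of the quasi-polynomial size needed at each higher load, and the load at which no size suffices. The results use no hardness assumption and no independence assumption on the synapses.

## 1. Introduction

The associative memory of Gripon and Berrou [1] has $c$ blocks of $l$ neurons. A message selects one neuron in every block, and we identify it with the set of these neurons. Let $m^1,\dots,m^M$ be independent uniform messages. For neurons $u,v$ in different blocks, let $W_{uv}$ be the number of messages containing both. The *counting model* of Heusel, Löwe and Vermet [2] stores $W$. The original *clipped model* stores only the graph of the pairs with $W_{uv}\ge1$.

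Throughout, $\alpha,\gamma>0$ and $0<\rho<1$ are fixed, $l\to\infty$, and
$$L=\log l,\qquad c=\lceil\gamma L\rceil,\qquad k=\lceil\rho c\rceil,\qquad M\approx\alpha l^2 .$$
The task is to recover $m^1$ from the weights and the *cue*, which consists of the first $k$ neurons of $m^1$.

The rigorous capacity results [2, 3, 4] concern particular retrieval rules, mostly applied for one step. In simulations, iteration improves retrieval [1, 3, 5], and so does a search for cliques [6]. One variant of winner-take-all is known to gain nothing from iteration [3]. This leaves open whether the known capacities are limits of the memory or only of the rules that have been tried. We answer this question for a class of networks that allows arbitrary wiring, hidden neurons and many iterations.

The proofs use Razborov's approximation method [7] with the robust sunflowers of Rossman [8] and of Cavalar, Kumar and Rossman [9]. Separating a logarithmic clique from an $n$-vertex graph with independent edges is known to require monotone size $n^{\Omega(\log n)}$ [9, 10]. We need the exact constant in this exponent, and we obtain it by adapting Rossman's use of unions of two small graphs. Our handling of inhibition goes back to Markov [11] and to Amano and Maruoka [12]; see [13, 14] for recent worst-case bounds with few negations. The other difficulty is that the Hebbian weights are dependent, because the noise itself consists of stored cliques. We deal with it by showing that a small network cannot notice one additional message.

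Section 2 introduces the quantities that govern the capacity, and Section 3 defines the admissible dynamics. Section 4 states the results. Sections 5 to 7 contain the proofs.

## 2. The efficiency of the model

Write $P_x$ for a Poisson variable with mean $x$, and put $d=1-e^{-\alpha}$. A typical weight is close in law to $P_\alpha$, and a weight between two neurons of $m^1$ is close to $1+P_\alpha$. The likelihood ratio of the observed values is
$$w(j)=\mathbf 1_{\{j\ge1\}}/d\quad\text{(clipped)},\qquad w(j)=j/\alpha\quad\text{(counting)}.$$
The evidence carried by one synapse is $D=\mathbb E[w(P_\alpha)\log w(P_\alpha)]$, that is,
$$D_{\rm clip}(\alpha)=\log\frac1d,\qquad D_{\rm count}(\alpha)=\mathbb E\log\frac{1+P_\alpha}{\alpha}.$$
Both functions decrease strictly from $\infty$ to $0$. For the second one, note that $D_{\rm count}'<\mathbb E(1+P_\alpha)^{-1}-1/\alpha<0$.

Retrieval supplies $(c-k)\log_2l$ bits for each message, and there are $\binom c2l^2$ synapses. The retrieved information per synapse is therefore asymptotically
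$$\eta=\frac{2\alpha(1-\rho)}{\gamma\log2}\ \text{ bits}.$$

## 3. The retrieval dynamics

A *network* is a Boolean circuit made of binary AND and OR gates, NOT gates and constants. Its inputs are the indicators of the cue neurons and the bits $\mathbf 1_{\{W_{uv}\ge j\}}$, with all $j\ge1$ in the counting model and $j=1$ in the clipped model. It has one output for each neuron of the erased blocks. It *retrieves* $m^1$ if the active outputs are exactly the erased neurons of $m^1$. Its *size* $S$ is the number of gates. The wiring may depend on $l,\alpha,\gamma,\rho$, but not on the messages.

A network without NOT gates is *excitatory*. In general, divide the NOT gates into layers so that every directed path between two of them leads to a strictly later layer. If the layers have $b_1,b_2,\dots$ gates, the *inhibition index* is $\Lambda=\prod_i(b_i+1)$.

Threshold functions with polynomially bounded nonnegative integer weights have excitatory circuits of polynomial size. This gives the following examples.

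- The parallel and sequential dynamics of [2], and the Gripon–Berrou dynamics described there, run for polynomially many steps, are excitatory networks of polynomial size.
- A winner-take-all step with SUM-OF-MAX scores needs one layer of $c^2$ NOT gates, which negate the statements "some score in block $b$ is at least $h$". Thus $o(L/\log L)$ such steps have $\Lambda=l^{o(1)}$.
- Any network with $o(L)$ NOT gates has $\Lambda=l^{o(1)}$.

**Lemma 3.1.** Fix the cue and gates $g_1,\dots,g_r$ of a network. Let $\sigma(W)$ list the values at the inputs of all NOT gates, followed by the values of $g_1,\dots,g_r$.

1. Along an entrywise increasing family of weight matrices, $\sigma$ changes at most $(r+1)\Lambda$ times.
2. For every matrix $B$, the function $x\mapsto\mathbf 1_{\{\sigma(B+x)\ne\sigma(B)\}}$, defined for $x\ge0$, has an excitatory circuit of size at most $2S+r$.

*Proof.* Regard $g_1,\dots,g_r$ as a last layer. Suppose that $W\le W'$ and $\sigma(W)\ne\sigma(W')$, and consider the first layer in which the two lists differ. With the earlier layers fixed, the values in this layer are increasing functions of the weights, so its number of ones increases strictly. Hence the vector counting the ones in each layer increases lexicographically at every change. This proves part 1.

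For part 2, freeze the output of every NOT gate at its value for $B$. Then take the OR of the listed gates that vanish at $B$. If $\sigma$ is unchanged, this circuit gives $0$. Otherwise it evaluates the first differing layer correctly and gives $1$. ∎

## 4. Bounds on the storage capacity

The first theorem concerns networks that do not know the number of stored messages exactly.

**Theorem 4.1.** Consider either model, with the corresponding function $D$. Let $0<\omega=\omega(l)\le1$, and let $M$ be uniform on the integers between $\lfloor\alpha l^2\rfloor$ and $(\alpha+\omega)l^2$.

1. If $\gamma\rho D(\alpha)>1$ and $\omega\to0$, then one step of a threshold rule, realized by an excitatory network of polynomial size, retrieves $m^1$ with probability tending to $1$.
2. If $\gamma\rho D(\alpha)<1$, then for all networks with $S\ge l$ and
$$\log S\cdot\log(\Lambda L/\omega)=o(L^2),\tag{1}$$
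the probability that the output in the last block is correct tends to $0$.

Condition (1) holds whenever $S$ is polynomial in $l$ and $\Lambda/\omega=l^{o(1)}$. So the capacity of this whole class of networks is the solution of $\gamma\rho D(\alpha)=1$, and above it they cannot recover even a single prescribed letter. Part 1 is essentially known: see [3] for clipped weights and [15] for the use of log-likelihood weights. Part 2 is the new statement.

The second theorem gives the exact price of a higher load for excitatory networks. Let $\pi_M$ be the probability of retrieval when $M$ messages are stored. A memory of capacity $M$ should also work before it is full, so we require both $\pi_1$ and $\pi_M$ to be close to $1$.

**Theorem 4.2.** Consider either model. Put $M=\lfloor\alpha l^2\rfloor$, $D=D_{\rm clip}(\alpha)$ and
$$\tau=\frac{(1-\gamma\rho D)_+^2}{2D}.$$

1. If $\gamma(1+\rho)D>2$, there are excitatory networks of size at most $\exp((\tau+o(1))L^2)$ with $\min_{1\le M'\le M}\pi_{M'}\to1$.
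2. If $0<\delta<\tau$, all excitatory networks of size at most $\exp((\tau-\delta)L^2)$ satisfy $\pi_1+\pi_M\le1+o(1)$.
3. If $\gamma(1+\rho)D<2$, then $\pi_1+\pi_M\le1+o(1)$ for excitatory networks of any size.

Thus the capacity of excitatory networks of size $\exp(sL^2)$ is the largest $\alpha$ for which
$$\gamma\rho D+\sqrt{2sD}\ge1\qquad\text{and}\qquad\gamma(1+\rho)D\ge2 .$$

**Remark 4.3.** Take $c=\lceil\log l\rceil$ as in [2], and erase half of the message. The threshold in Theorem 4.1 is $\alpha\approx0.145$ for clipped weights and $\alpha\approx0.150$ for counting weights. Excitatory networks reach $\alpha\approx0.306$ and no more, and the size exponent $\tau$ tends to $1/24$ as this load is approached. As $\rho\to1$, both thresholds of Theorem 4.2 tend to $-\log(1-e^{-1})$, the upper bound that [2] proves for its own dynamics.

**Remark 4.4.** The maximum of $\alpha D_{\rm clip}(\alpha)$ is $(\log2)^2$, attained at $d=1/2$. In the clipped model, the supremum of $\eta$ over the polynomial networks of Theorem 4.1 is therefore $\frac12\log2\approx0.347$ bits per synapse. Excitatory networks of size $l^{\frac12\log_2l}$ approach $\log2\approx0.693$ as $\rho\to0$, and larger ones do no better. These are the classical values for completion and recognition in Willshaw's memory [5, 16], where they are quoted per matrix entry and are thus half as large.

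**Remark 4.5.** Theorem 4.1 does not cover all polynomial-time algorithms, and its two restrictions reflect known barriers. First, every circuit can be simulated with logarithmically many NOT gates at polynomial cost [17]. Allowing all polynomial values of $\Lambda$ would therefore prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, since by Lemma 6.1 below a clique search retrieves beyond the threshold. Second, for fixed $M$ the input in the counting model has a fixed number of ones. On such inputs NOT gates can be simulated by excitatory circuits [18], which is why $M$ must be allowed to vary.

## 5. Proof of Theorem 4.1

A *Poisson family of load $x$* consists of $P_{xl^2}$ independent uniform messages. Its restrictions to disjoint classes of messages are independent. We write w.h.p. for "with probability tending to $1$".

**Lemma 5.1.** Let $W$ be the weight matrix of a Poisson family of load $x$.

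1. Let $U$ contain at most $n$ neurons of each block. Call a message *private* to a pair $uv$ if it meets $U$ exactly in $\{u,v\}$. The numbers of private messages of the pairs in different blocks are independent Poisson variables with means in $[x(1-cn/l),x]$.
2. Let $g\ge0$ be a fixed bounded function on $\mathbb N_0$ that is not identically zero. If $v$ and the neurons of $A$ lie in distinct blocks, then, uniformly for $x$ in compact subsets of $(0,\infty)$,
$$\mathbb E\prod_{u\in A}g(W_{uv})\le(1+o(1))\,(\mathbb Eg(P_x))^{|A|}.$$

*Proof.* Part 1 is immediate. For part 2, condition on the messages through $v$ that meet $A$ at least twice, and let $H$ be the number of neurons of $A$ that they contain. By part 1, the conditional expectation is at most $(1+o(1))C^H(\mathbb Eg(P_x))^{|A|}$ for a constant $C\ge1$. Finally,
$$\mathbb EC^H\le\exp\Big(\sum_{h\ge2}xl^{1-h}(Cc)^h\Big)=1+o(1).\qquad∎$$

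*Proof of Theorem 4.1, part 1.* Truncate $\log w$ from above and below, and lower it slightly. This gives a bounded nondecreasing function $f$, with finitely many rational values, and constants $\varepsilon,\theta>0$ such that
$$\mathbb Ee^{f(P_{\alpha+\varepsilon})}\le1,\qquad\frac1{\gamma\rho}<\theta<\mathbb Ef(1+P_{\alpha-\varepsilon}).$$
Activate $v$ if the sum of $f(W_{uv})$ over the cue neurons $u$ is at least $\theta k$. This rule has an excitatory circuit of polynomial size.

W.h.p. the messages other than $m^1$ can be placed between Poisson families of loads $\alpha-\varepsilon$ and $\alpha+\varepsilon$. By Lemma 5.1(2), the probability of any false activation is at most $2cl\,e^{-\theta k}+o(1)\to0$. By Lemma 5.1(1) and Hoeffding's inequality, all erased neurons of $m^1$ are activated w.h.p. ∎

Both lower bounds rest on the next proposition. Let $V_1,\dots,V_q$ be disjoint sets of $n$ vertices, and let $R$ be a set of $r$ further vertices, called roots. A *partial transversal* $A$ contains at most one vertex of each $V_i$. Let $E(A)$ be the set of pairs in $A\cup R$ that are not contained in $R$, and let $E$ be the union of all sets $E(A)$. We identify sets of pairs with $0$–$1$ matrices. Let $K$ be uniform in $V_1\times\dots\times V_q$, and let $G_p$ contain the elements of $E$ independently with probability $p$.

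**Proposition 5.2.** Let $Q\ge q$, $\lambda=\log(1/p)$ and $a=\log(n/Q)-r\lambda$. Let $t\ge2$ be an integer with $\lambda t\le a$. Every excitatory circuit $F$ of size $S$ with inputs indexed by $E$ satisfies at least one of
$$\mathbb P(F(G_p)=0)\le(S+1)(4n)^qe^{-Q/(4q)},\tag{2}$$
$$\mathbb P(F(E(K))=1)\le(S+1)4^qe^{-\lambda t^2/2}+6q\,e^{-a/2}.\tag{3}$$

The proof is given in Section 7. We always apply it with $Q=L^4$, $t=\lfloor a/\lambda\rfloor$, $q\le c$, $n\le l$ and $\log S=O(L^2)$. The right side of (2) then tends to $0$.

Now assume $\gamma\rho D<1$ and (1). Condition on the cue $z$; all estimates will be uniform in $z$. Divide the last block into residue classes modulo $\lfloor L\rfloor$, and add to the network the OR of the outputs in each class. Define $\sigma$ as in Lemma 3.1 with these gates, and put $\Lambda'=(\lfloor L\rfloor+1)\Lambda$.

Let messages arrive as a Poisson process, and let $Y_s$ be their weight matrix when the load has reached $s$. Let $\xi$ be independent and uniform on $[0,\omega]$. The next lemma says that the network does not notice one more clique.

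**Lemma 5.3.** Fix $0<\delta\le1/4$ and put $n=\lfloor l^\delta\rfloor$. Let $R$ consist of at most two neurons in distinct blocks, and let $V_1,\dots,V_q$ be $n$-sets in further distinct blocks. Let $K$ be as above and independent of $(Y,\xi)$. Uniformly in these sets and in the nonnegative integer matrix $Z$,
$$\mathbb P\big(\sigma(Z+Y_\xi+E(K))\ne\sigma(Z+Y_\xi)\big)=O(L^{-3}).$$

*Proof.* Put $\varepsilon=\omega/(\Lambda'L^3)$. By Lemma 3.1(1),
$$\mathbb P\big(\sigma(Z+Y_{\xi+\varepsilon})\ne\sigma(Z+Y_\xi)\big)\le\Lambda'\varepsilon/\omega=L^{-3}.\tag{4}$$
Condition on $\xi$ and $B=Z+Y_\xi$, and let $F$ be the circuit of Lemma 3.1(2). It has size $O(S)$. The increment $Y_{\xi+\varepsilon}-Y_\xi$ is independent of $B$, and by Lemma 5.1(1) it dominates $G_p$ with $p=\varepsilon/2$.

Here $\lambda=O(\log(\Lambda L/\omega))$. Since $\log S\ge L$, condition (1) gives $\lambda=o(L)$ and $\log S=o(L^2/\lambda)$. Thus $a\sim\delta L$ and $\lambda t^2/2\sim\delta^2L^2/(2\lambda)$, so the right side of (3) is at most $l^{-\delta/3}$ for large $l$. Proposition 5.2 yields
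$$\mathbb P(F(E(K))=1\mid B)\le l^{-\delta/3}+2\,\mathbb P(F(G_p)=1\mid B).$$
Take expectations and use (4). ∎

Next we make many neurons look as if they belonged to $m^1$. Let $\Pi$ be a Poisson family of load $\alpha$, independent of $(Y,\xi)$. For $u\in z$ and $v$ in an erased block, let $\mathcal C_{uv}$ be the class of messages that contain $v$ and meet $z$ exactly in $u$. Let $N_{uv}$ count the members of $\Pi$ in this class. As $u$ ranges over $z$ and $v$ over one block, these counts are independent Poisson variables with mean $\alpha'=\alpha(1-1/l)^{k-1}$.

From now on $w$ is the function of Section 2 for the parameter $\alpha'$. Since $w$ is nondecreasing and $w(0)=0$, we can randomly raise $N_{uv}$ to a variable $N^*_{uv}\ge\max(N_{uv},1)$ with law $w(j)\mathbb P(P_{\alpha'}=j)$. In the counting model we take $N^*_{uv}=N_{uv}+1$.

To *promote* $v$ means to add $N^*_{uv}-N_{uv}$ uniform messages from $\mathcal C_{uv}$, independently for every $u\in z$. This adds $O(k)$ messages in expectation. Let $\Pi^V$ be the family obtained by promoting all neurons of $V$ simultaneously.

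**Lemma 5.4.** There is $\delta\in(0,1/4]$ with the following property. Let $U$ consist of a uniform $\lfloor l^\delta\rfloor$-set in every erased block, and let $K$ contain a uniform element of each of these sets. Then the total variation distance between $(\Pi^U,K)$ and $(\Pi^K,K)$ tends to $0$.

*Proof.* Promote one uniformly chosen neuron of a given block. Relative to the law of $\Pi$, the new family has density
$$\Phi=\frac1l\sum_v\prod_{u\in z}w(N_{uv}).$$
This is an average of independent variables of mean $1$. For $0<s\le1$, the von Bahr–Esseen inequality [19] gives
$$\mathbb E|\Phi-1|^{1+s}\le4l^{-s}\big(\mathbb Ew(P_{\alpha'})^{1+s}\big)^k .$$
The derivative of $\log\mathbb Ew(P_{\alpha'})^{1+s}$ at $s=0$ is $D(\alpha')$, and $\gamma\rho D(\alpha)<1$. A small fixed $s$ therefore gives $\mathbb E|\Phi-1|\le l^{-\kappa}$ for some $\kappa>0$. Take $\delta=\min(\kappa/2,1/4)$ and $n=\lfloor l^\delta\rfloor$.

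With an error of $O(cn^2/l)$, we may draw the neurons of $U$ independently. We may also promote them one after another. This changes nothing unless an added message contains a second neuron of $U$, which has probability $O(kc^2n^2/l)$.

Promote the neurons of $U\setminus K$ first. The resulting family is independent of $K$. By the triangle inequality and the contraction of total variation under Markov kernels, its law is within $cn\,l^{-\kappa}=o(1)$ of the law of $\Pi$. Promoting $K$ afterwards does not increase this distance. ∎

*Proof of Theorem 4.1, part 2.* By (1), $\omega\ge l^{-o(1)}$. A Poisson variable with mean $(\alpha+\xi)l^2$ has point probabilities at most $1/(\omega l^2)$, and w.h.p. it lies in the range of $M-1$. It is therefore within $o(1)$ of $M-1$ in total variation. So we may assume that the messages other than $m^1$ have weight matrix $W(\Pi)+Y_\xi$.

Write $m^1=z\cup K$, with $K$ and $U$ as in Lemma 5.4. Let $I$, $J$ and $E(K)$ be the matrices of the pairs inside $z$, between $z$ and $K$, and inside $K$. Consider
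$$\begin{aligned}
X_0&=W(\Pi)+Y_\xi+I+J+E(K),\\
X_1&=W(\Pi^K)+Y_\xi+I+E(K),\\
X_2&=W(\Pi^U)+Y_\xi+I+E(K),\\
X_3&=W(\Pi^U)+Y_\xi+I .
\end{aligned}$$
The true weight matrix is $X_0$.

*From $X_0$ to $X_1$.* Condition on $\Pi$, $K$ and the numbers $N^*_{uv}$. For each message added to $\mathcal C_{uv}$ in the promotion of $K$, add to $X_0$ all pairs of that message except $uv$. Do this one message at a time. In the counting model the result is exactly $X_1$. In the clipped model it has the same support as $X_1$, because $N^*_{uv}\ge1$.

Each added message is within $k/l$ in total variation of a uniform message through $u$ and $v$. Such a message can be generated by choosing uniform $n$-sets in the other blocks and then a uniform element of each. So Lemma 5.3 applies with $R=\{u,v\}$, and each step changes $\sigma$ with probability $O(L^{-3})$. The expected number of steps is $O(L^2)$. Hence $\sigma(X_0)=\sigma(X_1)$ w.h.p.

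*From $X_1$ to $X_2$.* By Lemma 5.4, the laws of $(X_1,K)$ and $(X_2,K)$ differ by $o(1)$ in total variation.

*From $X_2$ to $X_3$.* Given $U$ and $\Pi^U$, the transversal $K$ is uniform. Lemma 5.3 with $R=\emptyset$ shows that $\sigma(X_2)=\sigma(X_3)$ w.h.p.

If the output in the last block is correct, then $\sigma(X_0)$ identifies the residue class of the last neuron of $K$. Up to $o(1)$, the probability of this is the probability that $\sigma(X_3)$ identifies that class. But given $U$, the matrix $X_3$ is independent of $K$. Moreover, w.h.p. no class contains more than a fraction $2/L$ of the neurons of $U$ in the last block. The probability is therefore at most $2/L+o(1)$. ∎

## 6. Proof of Theorem 4.2

*Proof of parts 2 and 3.* Let $z$ be a uniform cue, and let $U$ consist of uniform sets of $n=\lfloor l/L^2\rfloor$ neurons in the $q=c-k$ erased blocks. Use the notation of Proposition 5.2 with $R=z$.

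For $x\subseteq E$, give the network the cue $z$, weight $1$ on $x$ and on the pairs inside $z$, and weight $0$ elsewhere. Let $F_{z,U}(x)$ be the OR of the outputs in $U$. For $x=E(K)$ this input is the memory holding the single uniform message $z\cup K$. Hence
$$\mathbb P(F_{z,U}(E(K))=1)\ge\pi_1 .$$

Now store $M$ messages, with $z$ the cue of $m^1$. W.h.p. $m^1$ avoids $U$, and the other messages contain a Poisson family of load $\alpha-l^{-1/2}$. By Lemma 5.1(1), the weights on $E$ then dominate $G_p$ with $p=d-o(1)$. If $m^1$ is retrieved, all outputs in $U$ vanish. By monotonicity,
$$\mathbb P(F_{z,U}(G_p)=0)\ge\pi_M-o(1).$$
It thus suffices to show, uniformly in $z$ and $U$, that the two probabilities on the left add up to at most $1+o(1)$.

In part 2 we have $\lambda=D+o(1)$ and $a=(1-\gamma\rho D+o(1))L$, so $\lambda t^2/2=(\tau+o(1))L^2$. The right sides of both (2) and (3) tend to $0$, and the claim follows.

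In part 3, let $X$ count the transversals $K'$ with $E(K')\subseteq G_p$. Then
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{i=1}^q\big(qn^{-1}p^{-k-q/2}\big)^i\to0,$$
because $(k+q/2)D\sim\frac12\gamma(1+\rho)DL$. So such a $K'$ exists w.h.p. By symmetry, one chosen uniformly among them is a uniform transversal. Monotonicity gives $\mathbb P(F_{z,U}(G_p)=1)\ge\mathbb P(F_{z,U}(E(K))=1)-o(1)$, as required. ∎

For part 1 we use only the clipped graph. W.h.p. the messages other than $m^1$ are contained in a Poisson family of load $\alpha+l^{-1/2}$. In the upper bounds below we replace them by this family. The change of load alters each power $d^i$ with $i\le c^2$ by a factor $1+o(1)$ only.

**Lemma 6.1.** If $\gamma(1+\rho)D>2$, then w.h.p. $m^1$ is the only clique of $c$ neurons that contains the cue.

*Proof.* The expected number of pairs of messages sharing five neurons is $O(c^5/l)$. We may therefore restrict to the event that any two messages share at most four.

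Fix a transversal $K\ne m^1$ containing the cue, and put $J=K\setminus m^1$ and $j=|J|\le c-k$. If $K$ is a clique, the other messages must cover the $j(c-j)+\binom j2$ pairs of $K$ that meet $J$.

Call a message *large* if it meets $J$ in at least $h=L^{2/3}$ neurons. Any $s$ large messages cover at least $sh-2s^2$ neurons of $J$. Applying this with $s=\lfloor2j/h\rfloor+1$ shows that their actual number $s$ is at most $2j/h$. Suppose that they cover $y$ neurons of $J$. Then they cover at most $y^2/2+4sj$ of the required pairs. For given $s$ and $y$, the expected number of such $s$-tuples of messages is at most
$$2^{js}\,O(l^2)^s\,l^{-y}=l^{-y}e^{o(jL)}.$$

By the Mecke formula, given such a tuple the remaining messages again form a Poisson family. The remaining required pairs must be covered by messages that meet $K$ in at most $h+4$ neurons. For any $b$ given pairs, this has probability at most $(1+o(1))d^b$. To see this, condition on the messages meeting $K$ in between $3$ and $h+4$ neurons, and let them cover $H$ pairs. Private messages cover the rest with probability at most $(1+o(1))d^{b-H}$, and
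$$\mathbb Ed^{-H}\le\exp\Big(\sum_{3\le i\le h+4}O(1)\,l^{2-i}c^ie^{Di^2/2}\Big)=1+o(1).$$

There are at most $(cl)^j$ choices of $K$. So the expected number of cliques with this value of $j$ is at most
$$e^{o(jL)}\max_{0\le y\le j}l^{j-y}\,d^{\,j(c-j/2)-y^2/2}.$$
The logarithm is convex in $y$, so the maximum is attained at $y=0$ or $y=j$. It is at most $\max(l\,d^{(c+k)/2},d^k)^j$, which by hypothesis is at most $l^{-\kappa j}$ for some $\kappa>0$. Summing over $j\ge1$ proves the lemma. ∎

*Proof of part 1.* We build a network whose output always contains the erased neurons of every full clique through the cue, and w.h.p. contains nothing else. This suffices by Lemma 6.1, and monotonicity then covers all $M'\le M$. The division of the search into cells follows an idea of Amano [20]; see also [8].

For $k\le i<c$, split block $i+1$ into $\lceil ld^i\rceil$ groups of size at most $2d^{-i}$. A *cell* is a choice of one group in every erased block. The number of cells is at most
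$$2^c\exp\Big(\sum_{i\ge k}(L-iD)_+\Big)=\exp((\tau+o(1))L^2).$$

Fix a transversal $A$ of the first $i$ blocks and a group in block $i+1$. For the neurons $v\notin m^1$ of this group, the events that $v$ is adjacent to all of $A$ are independent, since they depend on disjoint classes of messages. By Lemma 5.1(2), each has probability at most $2d^i$. With $s=\lceil L^3\rceil$, the probability that the group contains more than $s$ common neighbours of $A$ is thus at most $4^s/s!$. We take a union bound over the $e^{O(L^2)}$ choices. W.h.p., for every $i$, every cell contains at most $N=s^c=e^{o(L^2)}$ cliques on the first $i$ blocks that extend the cue.

For one cell we now use *registers*. A register is a set of neurons, represented by one wire per neuron. Level $k$ has a single register, which holds the cue. Each level $k+1,\dots,c$ has $cN^2$ registers.

Let $\beta$ be a register of level $i$, and let $v$ belong to the cell's group in block $i+1$. The pair $(\beta,v)$ *passes* if $v$ has a neighbour in $\beta$ in each of the first $i$ blocks. A passing pair adds $\beta\cup\{v\}$ to a register of level $i+1$. The address of that register is chosen in advance, uniformly and independently for every pair. The output is the union of the registers of level $c$, restricted to the erased blocks. This circuit is excitatory and has size $e^{o(L^2)}$.

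By induction, every partial clique of the cell is contained in a register, whatever the addresses are. As long as no two passing pairs receive the same address, the nonempty registers are exactly the partial cliques. A collision thus occurs with probability at most $c\binom N2/(cN^2)\le1/2$, and without a collision the output is exact.

Intersect the outputs of $s$ independent copies, and then take the union over all cells. On the event above, the result is exact except with probability $e^{O(L^2)}2^{-s}\to0$. By averaging, the addresses can be fixed. The total size is at most $\exp((\tau+o(1))L^2)$. ∎

## 7. Proof of Proposition 5.2

A *term* is a pair $T=(A,A')$ whose *support* $A\cup A'$ is a partial transversal. Put $E(T)=E(A)\cup E(A')$. The *shape* of $T$ records which sets $V_i$ are met by $A$ and which by $A'$. There are at most $(4n)^q$ terms and $4^q$ shapes. For a subset $B$ of the support, put $T|_B=(A\cap B,A'\cap B)$.

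**Lemma 7.1.** Let $\mathcal T$ be a family of terms of one shape, each with $j\ge1$ vertices in its support and $m$ edges. Suppose that $|\mathcal T|>Q^jp^{-m}$. Then there is a set $B$ such that the family $\mathcal T_B$ of terms whose support contains $B$ has at least two members, and their common restriction $T_0$ to $B$ satisfies
$$\mathbb P\big(E(T_0)\subseteq G_p,\ E(T)\not\subseteq G_p\text{ for all }T\in\mathcal T_B\big)\le e^{-Q/(4q)}.\tag{5}$$

*Proof.* Let $m(B)$ be the number of edges of the restriction to $B$. Choose $B$ to maximize $|\mathcal T_B|Q^{|B|}p^{-m(B)}$. The empty set has a larger value than any full support, so $B$ is not a full support and $|\mathcal T_B|>1$. By maximality, every $B'\supseteq B$ contained in a support satisfies
$$|\mathcal T_{B'}|\le|\mathcal T_B|\,Q^{-|B'\setminus B|}\,p^{m(B')-m(B)}.$$

Condition on $E(T_0)\subseteq G_p$, and count the $T\in\mathcal T_B$ with $E(T)\subseteq G_p$. The mean is $\mu=|\mathcal T_B|p^{m-m(B)}$. Two terms whose supports meet in $B'$ both occur with probability $p^{2m-m(B')-m(B)}$, and they are independent if $B'=B$. Summing over ordered pairs with $B'\ne B$, including the diagonal, gives
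$$\bar\Delta\le\mu^2\big((1+1/Q)^q-1\big)\le2q\mu^2/Q.$$
Janson's inequality [21] bounds the probability of a zero count by $\exp(-\mu^2/(2\bar\Delta))$. This is (5). ∎

Call the replacement of $\mathcal T_B$ by $T_0$ a *reduction*, and say that it *fails* on the event in (5). Each reduction decreases the number of terms. So from any family, at most $(4n)^q$ reductions lead to a family to which Lemma 7.1 no longer applies. For such a family and one shape, the probability that $K$ contains the support of a member is at most
$$Q^jp^{-m}n^{-j}=\exp\big(-ja+\lambda(m-rj)\big).\tag{6}$$

Append the gate $F\wedge F$, so that the output is an AND gate. We assign to every gate $g$ a family $\mathcal A_g$ of partial transversals of size at most $t$.

- An input edge receives the family whose one member is the set of its endpoints outside $R$.
- The constants $0$ and $1$ receive $\emptyset$ and $\{\emptyset\}$.
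- An OR gate receives the union of the two incoming families.
- At an AND gate, form all terms $(A,A')$ with $A$ and $A'$ in the two incoming families, and reduce as long as possible. Discard the terms whose support has more than $t$ vertices. Let $\mathcal A_g$ consist of the supports of the remaining terms.

Induction along the circuit gives two properties.

(a) If no reduction fails and $E(A)\subseteq G_p$ for some $A\in\mathcal A_g$, then $g(G_p)=1$.

(b) If $K$ contains the support of no discarded term and $g(E(K))=1$, then $K$ contains a member of $\mathcal A_g$.

At an AND gate, (a) follows by tracing the reductions backwards, using $E(T)\subseteq E(A\cup A')$. Property (b) holds because reductions only shrink supports.

If the family at the output contains the empty set, then (a) and (5) give (2). Suppose that it does not.

A discarded term has $j=t+x$ vertices with $x\ge1$. Since $|A|,|A'|\le t$, both $A\setminus A'$ and $A'\setminus A$ have at least $x$ vertices. The term has no edge between these two sets, so $m-rj\le j^2/2-x^2$. As $a\ge\lambda t$, the exponent in (6) is at most
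$$\lambda\Big(-t(t+x)+\frac{(t+x)^2}2-x^2\Big)=-\frac{\lambda(t^2+x^2)}2\le-\frac{\lambda t^2}2 .$$
Hence $K$ contains a discarded support with probability at most $(S+1)4^qe^{-\lambda t^2/2}$.

For the terms remaining at the output we have $1\le j\le t$, and the exponent in (6) is at most $-ja+\lambda j^2/2\le-ja/2$. There are at most $(3q)^j$ shapes with $j$ vertices. Summing over $j$, the probability that $K$ contains a member of the output family is at most $6qe^{-a/2}$; the bound is trivial if this number exceeds $1$. Property (b) now gives (3). ∎
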